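# Symmetric reductions of the generalised Sudoku problem to the Hamiltonian cycle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haythorpe reduced Sudoku with $N$ symbols to the Hamiltonian cycle problem using one graph with $O(N^3)$ edges, in which every Hamiltonian cycle represents a solution and fixed values are imposed by deleting edges. We ask how large a graph of this kind must be if it respects the symmetries of the puzzle. The least number of edges is $\Theta(N^3)$, whether the graph respects only relabellings of the symbols or all the usual symmetries. If, in addition, the symbol in each cell is named by its own edge of the cycle, the least number of vertices is $\Theta(N^3/\log N)$. If the block constraints are dropped, and all permutations of rows, columns and symbols are respected, the least number of edges rises to $\Theta(N^4)$.

## 1 Introduction

Let $N=q^2$ and $[N]=\{1,\dots,N\}$. A *placement* $t=(i,j,k)$, also written $(c,k)$, puts symbol $k$ in the cell $c=(i,j)$ of an $N\times N$ grid. A Latin square is a set of placements that fills each cell once and uses each symbol once in every row and column. It is a Sudoku *solution* if it also uses each symbol once in each of the $N$ blocks of size $q\times q$. Deciding whether given fixed values extend to a solution is NP-complete [15].

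Haythorpe [9] gave an explicit conversion of this problem to the Hamiltonian cycle problem (HCP). He builds a sparse directed graph of order $O(N^3)$ for the empty grid, deletes edges to impose fixed values, and reads each cell's symbol from one edge of the cycle. The following definition abstracts these features.

**Definition 1.1.** A *blank instance* is a directed graph with a set $D_t$ of edges for each placement $t$, such that for every Hamiltonian cycle $H$ the set
$$\phi(H)=\{t: H\cap D_t=\emptyset\}$$
is a solution, and every solution arises in this way. The instance is *marked* if some edges are marked with one placement each, and the set of marks on every Hamiltonian cycle $H$ is $\phi(H)$.

Deleting $D_t$ for each fixed value $t$ leaves exactly the cycles that solve the puzzle.

The symbols of Sudoku are only names, but the edges in [9] step from symbol $k$ to symbol $k+1$. It is natural to ask what it costs to avoid such arbitrary choices. Call a blank instance *symmetric* under a group of symmetries of the puzzle if the group acts on the graph by automorphisms and $\pi D_t=D_{\pi t}$ for all $\pi$ and $t$. For a marked instance we also require $\pi$ to send edges marked $t$ to edges marked $\pi t$. The *relabelling group* consists of all permutations of the symbols. The *full group* is generated by these, the permutations of rows that preserve the partition into blocks, and transposition.

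We prove the following for large $N$.

- Under either group, the least number of edges in a symmetric blank instance is $\Theta(N^3)$ (Theorems 4.1 and 6.1).
- Under either group, a symmetric marked instance with $n$ vertices and $m$ edges has $n\log(2m/n)=\Omega(N^3)$. This is attained, and the least number of vertices is $\Theta(N^3/\log N)$ (Theorems 4.1 and 7.1).
- For Latin squares, under all permutations of rows, columns and symbols, the least number of edges in a symmetric blank instance is $\Theta(N^4)$ (Theorem 8.1).

The same orders hold for undirected graphs, since Karp's conversion [10] commutes with automorphisms and an undirected edge can be replaced by two directed ones. The lower bounds concern blank instances, not arbitrary polynomial-time reductions. We do not settle whether the vertex bound holds without marks, and we claim no saving for $N=9$.

Without symmetry, standard methods give a blank instance with $O(N^2\log^3N)$ edges. One writes the symbols in binary, checks the constraints with sorting networks [2], converts the circuit as in Section 2, and lets a fixed value block the wrong choice for each of its bits. Friedl et al. [7] use sorting networks similarly in quadratic binary models, including one for Sudoku. Symmetry therefore costs a factor of almost $N$.

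The closest earlier results we know concern linear programs. Following Yannakakis [14], Pashkovich [13] proved that symmetric formulations of the permutahedron need size $\Omega(N^2)$, whereas Goemans [8] obtained $O(N\log N)$ without symmetry. Like that work, and work on symmetric circuits [1], our lower bounds start from the structure of subgroups of small index. Reductions that use no ordering of their input go back at least to Dahlhaus [5]. We know of no earlier tight bounds on the size of symmetric reductions to HCP.

## 2 Symmetric conversion to HCP

We first explain how to turn constraints on 0–1 variables into a graph, and then list the constraints for Sudoku.

A constraint $E$ is of one of two kinds. An *equation* says that some distinct variables sum to an integer $s\ge1$. A *selection* on two disjoint sets $Y,Y'$ says that exactly one variable in each set equals 1.

A Boolean circuit can be written with a constant number of short equations per gate. Negation is $y+\bar y=1$. To obtain $u_{11}=x\wedge y$, use
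$$u_{00}+u_{01}+u_{10}+u_{11}=1,\qquad \bar x+u_{10}+u_{11}=1,\qquad \bar y+u_{01}+u_{11}=1.$$

For each occurrence of a variable $y$ in a constraint $E$, create a pair of nodes $y_E^+,y_E^-$. All other nodes are called *posts*. The nodes are arranged into *tasks*, each having an entry post and an exit post.

- **Variable $y$.** The entry is joined to the exit by a direct edge, representing $y=1$, and by a path through all the nodes $y_E^-$, representing $y=0$.
- **Equation $E$.** There are posts $h_0,\dots,h_s$, with entry $h_0$ and exit $h_s$. The edges are $(h_{p-1},y_E^+)$ and $(y_E^+,h_p)$ for all $p\in[s]$ and all $y$ in $E$.
- **Selection $E$.** All edges are present from the entry to the nodes $y_E^+$ with $y\in Y$, from these to the nodes $y_E^+$ with $y\in Y'$, and from those to the exit.
- **Sequence of tasks.** The exit of each member is joined to the entry of the next.
- **Bundle of tasks.** A new entry is joined to the entry of every member. The exit of every member is joined to the entry of every other member, and to a new exit.

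A bundle of $s$ tasks costs $O(s^2)$ edges and imposes no order on them.

Once everything is combined into one task, join its exit to its entry. Then replace each pair $y_E^+,y_E^-$ by a path $v_1v_2v_3$ with edges in both directions, as in [9]. Edges into $y_E^+$ now enter $v_1$, and edges out of it leave $v_3$. For $y_E^-$ the roles of $v_1$ and $v_3$ are reversed.

The Sudoku constraints use a family of test sets adapted from Lindström's coin-weighing construction [12]. Fix an integer $d$ with $2\le 2^d\le q^{1/4}$, and put $\ell=d2^{d-1}$. Let $W$ be a shortest interval of integers that contains $[-q,2q]$ and has length divisible by $\ell$. Cut $W$ into segments of length $\ell$.

Name the elements of a segment by the $\ell$ pairs $(I,p)$ with $I\subseteq[d]$ and $0\le p<|I|$. For each pair choose a family $\mathcal E_{I,p}$ of $2^p$ even-sized subsets of $I$. Use the same names and choices in every segment. Let $\mathcal A$ consist of the nonempty sets of the following forms, taken in every segment:
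$$\{(I,p):0\le p<|I|\}\quad(I\subseteq[d]),\qquad A_B=\{(I,p):B\cap I\in\mathcal E_{I,p}\}\quad(B\subseteq[d]).$$

A *strip* is the set of $q$ cells in which a row or column meets a block, so it has one of two orientations. For each strip $\sigma$ take a circuit $C_\sigma$ with input $z_\sigma\in[q]$. For each strip $\sigma$ and symbol $k$ take a circuit $C_{\sigma k}$ with inputs $\alpha_{\sigma k}\in\{0,1\}$ and $x_{\sigma k},y_{\sigma k}\in[q]$. Numbers are written in binary, and the circuits enforce their ranges.

The intention is that the cycle chooses its own numbering $z$ of the strips. The bit $\alpha_{\sigma k}$ says that $k$ lies in $\sigma$. In that case $x_{\sigma k}$ is the number of $\sigma$, and $y_{\sigma k}$ is the number of the strip crossing $\sigma$ at that cell.

Each bracketed statement below is computed on its own wire of the relevant circuit. The constraints between circuits are as follows.

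1. For each block, symbol $k$ and orientation, impose a selection. The set $Y$ consists of the $\alpha_{\sigma k}$ for the block's strips of that orientation, and $Y'$ of the $\alpha_{\tau k}$ for its other strips. Mark the edge from the node for $\sigma$ to the node for $\tau$ with $(\sigma\cap\tau,k)$.
2. For each symbol $k$ and each row or column, require $\sum_\sigma\alpha_{\sigma k}=1$, summed over the strips in that line.
3. For each block, symbol $k$, orientation and bit position $p$, with $\sigma$ and $\tau$ ranging as in constraint 1, require
$$\sum_\sigma[\alpha_{\sigma k}=1\text{ and bit }p\text{ of }x_{\sigma k}\text{ is }1]+\sum_\tau[\alpha_{\tau k}=1\text{ and bit }p\text{ of }y_{\tau k}\text{ is }0]=1.$$
4. For each strip $\sigma$, each $\varepsilon\in\{-1,0,1\}$ and each $A\in\mathcal A$, require
$$\sum_k[\alpha_{\sigma k}=1\text{ and }y_{\sigma k}+\varepsilon x_{\sigma k}\in A]+\sum_{w\in A}[w-\varepsilon z_\sigma\notin[q]]=|A|.$$

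The variables and internal equations of each circuit form a sequence, ordered identically in all circuits of the same kind. The tasks are then combined in four steps.

- For each block and symbol, bundle the $2q$ circuits $C_{\sigma k}$ with the corresponding constraints 1 and 3.
- For each block, bundle these $N$ bundles with the block's circuits $C_\sigma$ and constraints 4.
- For each symbol, bundle its $2N$ constraints 2.
- Bundle the resulting $2N$ tasks.

Call the final graph $G_d$. Let $D_{(c,k)}$ consist of the $2N-2$ edges marked $(c,k')$ with $k'\ne k$.

## 3 Detailed explanation

**Lemma 3.1.** *If nonnegative integers $\mu_w$, $w\in W$, satisfy $\sum_{w\in A}\mu_w=|A|$ for every $A\in\mathcal A$, then they all equal 1.*

*Proof.* Work in one segment and put $\delta_w=\mu_w-1$. Suppose that $J$ is maximal under inclusion with some $\delta_{J,p}\neq0$. We have
$$\sum_{B\subseteq J}(-1)^{|B|}\sum_{w\in A_B}\delta_w=0.$$
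If $J\not\subseteq I$, the coefficient of $\delta_{I,p}$ vanishes, as is seen by adding or removing a fixed element of $J\setminus I$ in $B$. If $I=J$, the coefficient is $2^p$. By maximality, $\sum_p2^p\mu_{J,p}=2^{|J|}-1$. The other kind of test set gives $\sum_p\mu_{J,p}=|J|$.

Thus $2^{|J|}-1$ is written as a sum of $|J|$ powers of two. Merging two equal powers reduces the number of terms, and repeated merging ends at the binary expansion, which has $|J|$ terms. So no merging is possible and every $\mu_{J,p}$ is 1, a contradiction. ∎

**Theorem 3.2.** *The graph $G_d$ is a marked blank instance, symmetric under the full group.*

*Proof.* A Hamiltonian cycle crosses each path $v_1v_2v_3$ in one piece, in one of two directions. It therefore amounts to a cycle through every post and exactly one node of each pair. A task can be entered only at its entry and left only at its exit, so it is crossed once.

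The variable tasks define an assignment, and $y_E^+$ is visited exactly when $y=1$. An equation task visits exactly $s$ of its nodes $y_E^+$, and a selection task visits one from each side. Hence the assignment satisfies all constraints. Conversely, every satisfying assignment gives a Hamiltonian cycle.

Consider a satisfying assignment. By constraints 1 and 2, the marks place each symbol once in each block, row and column. We must show that no two symbols share a cell.

Fix a strip $\sigma$, let $k$ range over the symbols with $\alpha_{\sigma k}=1$, and write $y_k=y_{\sigma k}$ and $u_k=x_{\sigma k}-z_\sigma$. By constraint 4 and Lemma 3.1, each of the lists $(y_k)$, $(y_k+u_k)$ and $(y_k-u_k)$ is a permutation of $[q]$. The parallelogram law gives
$$2\sum_k u_k^2=\sum_k(y_k+u_k)^2+\sum_k(y_k-u_k)^2-2\sum_ky_k^2=0.$$
So $x_{\sigma k}=z_\sigma$ for all these symbols. If distinct symbols $k,k'$ were both placed in $\sigma\cap\tau$, constraint 3 would give $y_{\tau k}=z_\sigma=y_{\tau k'}$. This is impossible, because the list of $y$-values for $\tau$ has no repetitions. Hence the marks form a solution, and it equals $\phi(H)$ by the choice of the sets $D_t$.

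Every solution occurs: number the strips of each orientation in each block from 1 to $q$, and give the inputs their intended meanings.

Finally, the full group permutes the blocks, strips, lines and symbols, and so permutes the circuits, constraints and bundles. The only further choice was the order of the nodes $y_E^-$ within each variable task. Given the variable, its constraints are distinguished by their position in the circuit, their type, the data $p,\varepsilon,A$, and whether their orientation is that of the variable's strip. The group preserves these data, so we can use the same order in every copy of a circuit. The group then acts by automorphisms that respect the marks and the sets $D_t$. ∎

## 4 Size of the symmetric instance

**Theorem 4.1.** *Uniformly for $2\le2^d\le N^{1/8}$, the graph $G_d$ has $\Theta(N^3/d)$ vertices and $O(2^dN^3)$ edges.*

*Proof.* There are $2q^3$ strips, and
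$$|\mathcal A|=\Theta(q/d),\qquad \sum_{A\in\mathcal A}|A|=O(2^dq).$$

Each of the $2q^5$ circuits $C_{\sigma k}$ needs $O(q/d)$ gates. It finds the segment containing $y+\varepsilon x$, and the position within it, using $(\log q)^{O(1)}$ gates. A binary decoder gives one wire per segment using $O(q/\ell)$ gates. Testing the position against all test sets of one segment takes $O(2^d\ell)=O(\sqrt q\log q)$ gates. Then $O(1)$ further gates suffice for each $A\in\mathcal A$. Each circuit $C_\sigma$ needs $O(q\log q)$ gates. Altogether the circuits contribute $O(N^3/d)$ vertices and edges.

Constraints 1–3 contain $O(q^5\log q)$ occurrences of variables, and there are $2N^3$ marked edges. An equation in constraint 4 contributes $\Theta(N)$ vertices and $O(N|A|)$ edges. In total these equations give $\Theta(N^3/d)$ vertices and $O(2^dN^3)$ edges.

There are $N^2$ bundles with $O(q)$ members and $2N+1$ bundles with $O(N)$ members. They add $O(N^2)$ vertices and $O(N^3)$ edges. ∎

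Taking $d=1$ gives a sparse graph of the same order as Haythorpe's, now with full symmetry. Taking $d$ as large as permitted gives $O(N^3/\log N)$ vertices.

## 5 Handling arbitrary symmetric instances

For the lower bounds, $N$ is always sufficiently large. We use three known results.

**(A)** There are $((1+o(1))N/\mathrm e^3)^{N^2}$ solutions [11, Theorem 2.7], and hence at least $(N/21)^{N^2}$.

**(B)** For $r\le4$, a subgroup of $\mathrm{Sym}([N])$ of index less than $\binom Nr$ contains $\mathrm{Alt}([N]\setminus S)$ for some $S$ with $|S|<r$ [6, Theorem 5.2B].

**(C)** Say that two partitions of a finite set $U$ *connect* if their only common coarsening is $\{U\}$. Every family of partitions of $U$ has a subfamily of size at most $2^{|U|}$ such that any partition connecting with a member of the family connects with a member of the subfamily [3, Theorem 3.7].

Consider an instance with $n<\binom N4$ vertices and $m$ edges that is symmetric under relabelling. Since it is Hamiltonian, $n\le m$. Apply (B) to the stabiliser of a vertex $v$. If two sets $S$ of size at most 3 qualify, so does their intersection. There is therefore a least one, the *support* $S(v)$, and $S(\pi v)=\pi S(v)$. The support $S(e)$ of an edge is the union of the supports of its ends.

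An even permutation that fixes a support pointwise fixes the vertex or edge. We record three consequences of these properties.

- For each cell $c$, an edge $e$ lies in $D_{(c,k)}$ either for all $k\notin S(e)$ or for none of them.
- If $e$ is marked $(c,k)$, then $k\in S(e)$.
- The orbit of $e$ contains at least $\binom N{|S(e)|}$ edges.

We also need the familiar three-edge *exchange*. Suppose $(u_1,v_1),(u_2,v_2),(u_3,v_3)$ occur in this cyclic order on a Hamiltonian cycle. If $(u_1,v_2),(u_2,v_3),(u_3,v_1)$ are edges, substituting them gives another Hamiltonian cycle.

## 6 Bounding the number of edges

**Theorem 6.1.** *A blank instance that is symmetric under relabelling has at least $(1/6-o(1))N^3$ edges.*

*Proof.* We may assume $m<\binom N3$. Then all vertices and edges have supports of size at most 2.

Call an edge $e$ *crossing* if its ends have different supports. One end $v$ then has $S(v)\subsetneq S(e)$. The even permutations fixing $S(v)$ fix $v$ and carry $e$ to at least $N-1$ different edges. So every crossing edge has a tail of outdegree at least $N-1$ or a head of indegree at least $N-1$. A Hamiltonian cycle therefore has at most $2m/(N-1)$ crossing edges.

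Put two Hamiltonian cycles in the same *class* if they have the same crossing edges in the same cyclic order. There are at most $(m+1)^{2m/(N-1)}$ classes. We shall show that each class yields at most $8^{N^2}$ solutions.

The *$S$-part* of a cycle is the system of paths it induces on the vertices with support $S$. Within a class, these paths have prescribed ends. So we may take each part from any cycle of the class, and the result is again a Hamiltonian cycle in the class.

Fix a class and a cell $c$. Let $K$ be the set of symbols that the class puts in $c$, and choose a cycle $H_k$ doing so for each $k\in K$. Say that a part *forbids* $k$ if it meets $D_{(c,k)}$. The crossing edges of the class avoid $D_{(c,k)}$ for all $k\in K$. Hence every combination of parts leaves exactly one member of $K$ unforbidden.

An $S$-part forbids either all symbols outside $S$ or none of them. In the first case call it *decisive*. Let $K_0$ consist of those $k\in K$ for which $H_k$ has no decisive part.

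*We claim that $|K_0|\le2$.* Let $k,k'\in K_0$ be distinct. Take from $H_{k'}$ the $S$-parts with $k'\in S$ and $k\notin S$, and take all other parts from $H_k$. None of them forbids $k$, so one forbids $k'$. It can only be the $\{k,k'\}$-part of $H_k$.

Now suppose $k,k',k''\in K_0$ are distinct. In $H_k$, replace the $\{k,k'\}$-part by that of $H_{k'}$, which forbids $k$. Replace the $\{k',k''\}$-part by that of $H_{k''}$, which forbids $k'$. The $\{k,k''\}$-part still forbids $k''$. Every other member of $K$ was forbidden in $H_k$ by a part whose support contains it, and that part is unchanged. So all of $K$ is forbidden, a contradiction.

*We claim that $|K\setminus K_0|\le6$.* For each $k\in K\setminus K_0$, choose a decisive $S_k$-part of $H_k$. Then $S_k$ contains $k$ and at most one other symbol. Draw an arrow from $k$ to that other symbol. A directed graph of outdegree at most one is 3-colourable. So among any seven members of $K\setminus K_0$ there are three, $k,k',k''$, none of which lies in the set of another.

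In $H_k$, replace the $S_{k'}$-part by that of $H_{k'}$. The surviving symbol lies in $S_k\cap S_{k'}$, so it is the unique element $h\neq k$ of $S_k$. Thus the $S_{k'}$-part is the only part of $H_k$ forbidding $h$. The same holds for the $S_{k''}$-part. Since $S_{k'}\ne S_{k''}$, this is a contradiction.

Hence $|K|\le8$ for every cell, and (A) gives
$$(N/21)^{N^2}\le(m+1)^{2m/(N-1)}\,8^{N^2}.$$
As $m+1\le N^3$, taking logarithms gives $6m/(N-1)\ge(1-o(1))N^2$. ∎

## 7 Trading vertices for edges

In a dense graph there are too many crossing edges to record individually. We instead record how many edges enter and leave certain orbits, and rebuild a cycle from an Euler tour, as in the many-visits travelling salesman problem [4].

**Theorem 7.1.** *A marked blank instance with $n$ vertices and $m$ edges that is symmetric under relabelling satisfies $n\log(2m/n)=\Omega(N^3)$. In particular, $n=\Omega(N^3/\log N)$.*

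*Proof.* We may assume $n<\binom N3$. Then vertices have supports of size at most 2, and edges of size at most 4. Put $\Delta=m/n\geq1$ and $g=\lfloor N/200\rfloor$. Divide the symbols into 200 sets, called *colours*, each of size $g$ or $g+1$.

For each solution $L$, fix a Hamiltonian cycle $H_L$ representing it. For each cell $c$, fix an edge $e_L(c)$ of $H_L$ marked $(c,L(c))$, where $L(c)$ is the symbol in $c$. For a colour $\gamma$, let $Y_\gamma(L)$ be the set of cells $c$ for which $S(e_L(c))$ meets $\gamma$. Then
$$\sum_\gamma|Y_\gamma(L)|\le4N^2.\tag{1}$$

Fix a colour $\gamma$. Call a vertex *inside* if its support meets $\gamma$, and *outside* otherwise. Inside vertices exist because marks do. Outside vertices exist because any support can be moved off $\gamma$. A *boundary edge* has one end of each kind. Note that $\mathrm{Alt}(\gamma)$ fixes every outside vertex.

*Step 1: few cells of colour $\gamma$ are marked on the boundary.* Call $c$ *exceptional* for $L$ if $L(c)\in\gamma$ and $e_L(c)$ is a boundary edge. A *flag* consists of an inside vertex $v$, a symbol in $S(v)\cap\gamma$, and a direction, in or out. There are at most $4n$ flags. An exceptional cell determines a flag through the inside end, the marked symbol and the direction of $e_L(c)$. Different cells give different flags.

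Suppose three exceptional cells $c_1,c_2,c_3$ have distinct symbols $k_1,k_2,k_3$, and their flags lie in one orbit of $\mathrm{Alt}(\gamma)$. For all $a,b$, the outside end of $e_L(c_a)$ is then joined to the inside end of $e_L(c_b)$, in the same direction, by an edge marked $(c_a,k_b)$. An exchange produces a solution differing from $L$ in exactly three cells. This is impossible, because two Latin squares cannot differ in exactly one cell of any row or column.

So in each orbit of flags, the exceptional cells use at most two symbols. All symbols of $\gamma$ occur equally often in an orbit. Hence $L$ has at most $8n/g$ exceptional cells of colour $\gamma$.

*Step 2: few representatives suffice for the outside.* Give each $\mathrm{Alt}(\gamma)$-orbit of inside vertices two *gates*, one for the boundary edges entering it and one for those leaving it. These orbits have size at least $g$, so the number $b$ of gates is at most $2n/g$.

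The *load* of a gate is the number of edges of $H_L$ through it. Distinct boundary edges of $H_L$ lie in distinct $\mathrm{Alt}(\gamma)$-orbits, since edges in one orbit share their outside end and direction. Each such orbit has at least $g$ edges. So the loads sum to at most $a=\lfloor m/g\rfloor$.

The *profile* of $L$ consists of all loads and the number $|Y_\gamma(L)|$. Fix a profile, and let $U$ be its set of gates of positive load. Removing the boundary edges cuts $H_L$ into inside paths and outside paths. Regard each path as an arc from the gate before it to the gate after it. The weak components of the inside arcs partition $U$, as do those of the outside arcs. These two partitions connect, because $H_L$ is a single cycle.

Apply (C) to the outside partitions. We obtain at most $2^b$ *representative* solutions with this profile. For every $L$ with the profile, some representative $R$ has outside arcs that form a connected multigraph with the inside arcs of $L$. Both degrees of every gate equal its load, so this multigraph has an Euler tour.

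If an outside vertex has an edge to, or from, one vertex of an inside orbit, it has such an edge for every vertex of that orbit. Consecutive paths of the Euler tour can therefore be joined. This gives a Hamiltonian cycle containing the inside paths of $H_L$ and the outside paths of $H_R$.

It follows that
$$L(c)\in\gamma\text{ and }c\text{ not exceptional}\quad\Longrightarrow\quad c\in Y_\gamma(R).\tag{2}$$
Otherwise $e_L(c)$ would have both ends inside and $e_R(c)$ both ends outside. The new cycle would then mark $c$ both with a symbol in $\gamma$ and with a symbol not in $\gamma$.

Let $Q_\gamma$ be the number of representatives over all profiles. Then $Q_\gamma\le(N^2+1)\binom{a+b}b2^b$. Since
$$\binom{a+b}{b}\le(1+\Delta)^b(1+1/\Delta)^a\le(2\Delta)^{2n/g}\,\mathrm e^{n/g},$$
we have $\log Q_\gamma=O\big(\log N+(n/N)\log(2\Delta)\big)$.

*Step 3: counting solutions.* To specify $L$, first give its representative $R_\gamma$ for every colour. Let $\nu_c$ be the number of colours with $c\in Y_\gamma(R_\gamma)$. The profiles ensure $|Y_\gamma(R_\gamma)|=|Y_\gamma(L)|$, so $\sum_c\nu_c\le4N^2$ by (1).

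Next, for each cell, either declare it exceptional or give its colour. By (2) and the inequality of arithmetic and geometric means, there are at most $\prod_c(1+\nu_c)\le5^{N^2}$ choices. Finally, give the colours of the at most $1600n/g$ exceptional cells, and the symbol of every cell within its colour. By (A),
$$(N/21)^{N^2}\le\big(5(g+1)\big)^{N^2}\,200^{1600n/g}\prod_\gamma Q_\gamma .$$
Since $5(g+1)\le N/39$, this forces $(n/N)\log(2\Delta)=\Omega(N^2)$. The last assertion of the theorem follows from $\Delta\le n<N^3$. ∎

The graph $G_d$ has $m/n=O(d2^d)$, so it attains this bound up to a constant factor for every permitted $d$.

## 8 Removing the block constraints

Define blank instances for Latin squares as in Definition 1.1, with all Latin squares of order $N$ as the solutions. There are fewer constraints to enforce, but more symmetries to respect.

**Theorem 8.1.** *For large $N$, a blank instance for Latin squares that is symmetric under independent permutations of rows, columns and symbols has at least $\binom N4$ edges. There is such an instance with $O(N^4)$ edges.*

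*Proof.* For the upper bound, apply Section 2 with one variable per placement and the usual $3N^2$ equations. Mark the direct edge of each variable task with its placement, and define $D_t$ from the marks as before. Bundle the $N$ variables of each cell, and then bundle these bundles with all the equations. The result is symmetric and has $O(N^4)$ edges.

For the lower bound, suppose $m<\binom N4$. Apply (B) to each of the three symmetric groups. Supports are now sets of rows, columns and symbols. An edge supported on $s_1$ rows, $s_2$ columns and $s_3$ symbols has an orbit of size at least $\prod_i\binom N{s_i}\ge\binom N{s_1+s_2+s_3}$. So all supports have size at most 3.

Let $\Lambda$ be the product of the three alternating groups. If a support contains at most one element of each kind, the $\Lambda$-orbit of the vertex or edge has exactly one member for each support of that shape. Call a vertex or edge *full* if its support is a placement $\{i,j,k\}$. The full edges form $r$ orbits of size $N^3$, with $r<N/24$. Fix a Hamiltonian cycle $H$, and put $L=\phi(H)$.

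*Step 1: no vertex is full.* Otherwise every placement $t$ supports some vertex. The cycle must enter the set of vertices with support $t$, and it does so by a full edge whose tail has a smaller support. Such a tail has an orbit of size at most $N^2$. So $H$ has at most $rN^2<N^3$ edges of this kind, which is too few. Since no vertex is full, the same count shows that $H$ has at most $rN^2$ full edges.

*Step 2: excluding placements.* Suppose $e\in H\cap D_t$. By symmetry, $e\in D_{t'}$ whenever $t'$ is obtained from $t$ by changing coordinates outside $S(e)$ to other values outside $S(e)$. No such $t'$ lies in $L$.

Suppose two coordinates of $t$ lie outside $S(e)$. Of the $N$ members of $L$ sharing the remaining coordinate with $t$, all but at most three are such a $t'$, a contradiction. If exactly one coordinate lies outside $S(e)$, then $S(e)$ must be the member of $L$ agreeing with $t$ in the other two. We have proved, for any Hamiltonian cycle $H$:

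> $(\ast)$ If $e\in H\cap D_t$, then either $S(e)=t$, or $S(e)$ is a member of $\phi(H)$ agreeing with $t$ in two coordinates.

Call a full edge a *witness* if it lies in $D_t$ for some $t\neq S(e)$. This property is constant on orbits. By $(\ast)$, every Hamiltonian cycle through a witness $e$ has $S(e)$ in its solution.

Let $\omega$ be the number of witnesses on $H$. Each of the $N^2(N-1)$ placements $t\notin L$ has an edge in $H\cap D_t$, so
$$N^2(N-1)\le rN^2+3(N-1)\omega.\tag{3}$$

*Step 3: each orbit contributes at most $3N$ witnesses to $H$.* This is clear if one end has a support of size at most 1. Otherwise both ends have supports of size 2, sharing one coordinate. Since the three coordinates play the same role, we may assume that the tails have supports $\{i,j\}$ and the heads have supports $\{i,k\}$.

If the orbit contributes more than $3N$ witnesses, four of them share a row $i$. Let their supports be $(i,j_a,k_a)\in L$ for $a=1,2,3,4$, in cyclic order along $H$. The columns $j_a$ are distinct, as are the symbols $k_a$.

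For $b\in\{3,4\}$, apply an exchange to witnesses $1,2,b$. The new edges lie in the same orbit, so the resulting Latin square $L_b$ contains
$$(i,j_1,k_2),\qquad(i,j_2,k_b),\qquad(i,j_b,k_1).$$
If $t\in L\setminus L_b$, then $D_t$ contains one of the new edges. By $(\ast)$, the members of $L\setminus L_b$ outside row $i$ are exactly the three with column–symbol pairs $(j_1,k_2)$, $(j_2,k_b)$ and $(j_b,k_1)$.

Two Latin squares cannot differ in exactly one cell of a row, so these three members lie in a single row. It is the row of $L$ that has $k_2$ in column $j_1$, and so does not depend on $b$. That row therefore has both $k_3$ and $k_4$ in column $j_2$, a contradiction.

Hence $\omega\le3rN$, and (3) gives $N-1\le10r$. This contradicts $r<N/24$. ∎
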